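# A Classification of Positive Semidefinite Tree Edit Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A variant of the tree edit distance is specified by a class of admissible mappings, and summing over the class gives its edit-cost-distribution kernel. Shin and Kuboyama's transitivity criterion tests such kernels for positive semidefiniteness one at a time. We ask which classes pass the test. We consider classes for ordered trees that are closed under taking submappings and under joining trees below a new root. There are continuum many of them, but we prove that one is positive semidefinite if and only if it consists of the mappings preserving *finitely many* local relations. For classes also closed under substitution at leaves, we give the complete list, which contains the general and constrained distances and infinitely many others. The list splits into kernels computable in quadratic time, polynomial-time kernels at least as hard as the general one, and #P-hard kernels. Finally, the less-constrained kernel is indefinite for every cost function, and its class has exactly two maximal positive semidefinite subclasses, both computable in quadratic time.

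## 1. Introduction

The edit-cost-distribution kernel (Shin & Kuboyama, 2008) replaces the minimum in an edit distance by a sum. We first recall its form for rooted ordered trees $x,y$ with node labels $\ell(u)$. A *Tai mapping* is a bijection $\varphi:X\to Y$ between sets of nodes of $x$ and $y$ that preserves the ancestor and left-to-right relations in both directions (Tai, 1979). A variant of the edit distance declares some Tai mappings admissible. Up to a positive factor $g(x)g(y)$, its kernel is

$$K(x,y)=\sum_{\varphi\text{ admissible}}\ \prod_{u\in X}\kappa\big(\ell(u),\ell(\varphi(u))\big).\tag{1}$$

Here $\log\kappa(a,b)$ is proportional to the cost saved by substituting $b$ for $a$ instead of deleting $a$ and inserting $b$.

Shin and Kuboyama showed that positive semidefiniteness is governed by transitivity. The general distance and the constrained distance (Zhang, 1995) pass their test, while the less-constrained distance (Lu et al., 2001) fails it. The present paper asks what the set of *all* variants that pass looks like.

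Our main contribution is a finiteness theorem. Under closure properties shared by these three examples, the kernel is positive semidefinite exactly when admissibility means preserving finitely many relations on boundedly many nodes (Theorem 2). Kruskal's tree theorem alone does not give this, because mappings, unlike trees, have infinite antichains. One further closure property reduces the possibilities to an explicit list (Theorem 3).

The closest earlier work is of two kinds.

- Kuboyama et al. (2006), Kuboyama (2007), Shin et al. (2011), Yoshino and Hirata (2017), and Shin and Niiyama (2018) construct and compare families of tree mappings. To our knowledge, no such family has been proved exhaustive under closure axioms.
- For linear orders, hereditary classes of permutations closed under composition were analyzed by Frasnay (1965) and by Atkinson and Beals (2001). Frasnay's finiteness theorem suggested ours. Reducts of homogeneous binary trees have also been classified (Bodirsky et al., 2016; 2018), up to logical equivalences coarser than equality of mapping classes.

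As a second contribution, we study the cost of evaluating every kernel on the list (Theorem 4). Two new classes strictly extend the constrained class and keep its quadratic running time. Others give NP-hard distances, although the trees are ordered.

## 2. The Mapping Class

In this section we fix notation (2.1), adapt the transitivity criterion (2.2), and state the main theorems (2.3).

### 2.1. Patterns

The *closure* of a set $X$ of nodes of $x$ consists of $X$ and the lowest common ancestors of its pairs. The *pattern* $x|X$ is the ordered tree formed by the closure, with the nodes of $X$ *marked*. Patterns are unlabeled and taken up to isomorphism, and the empty pattern is allowed. The *size* of a pattern is its number of marked nodes. Every unmarked node has at least two children. For a set $S$ of marked nodes of $p$, we call $p|S$ a *restriction* of $p$ and write $p|S\le p$.

We write $\bullet(p_1,\dots,p_k)$ and $\circ(p_1,\dots,p_k)$ for the result of joining patterns below a new marked or unmarked root. Empty arguments are dropped, $\circ(p)=p$, and $\circ()$ is empty. We name the *left* and *right triples*, and the *fan* and *claw* with $k$ leaves:

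$$L=\circ(\circ(\bullet,\bullet),\bullet),\quad R=\circ(\bullet,\circ(\bullet,\bullet)),\quad F_k=\circ(\bullet,\dots,\bullet),\quad C_k=\bullet(\bullet,\dots,\bullet).$$

Three nodes, none an ancestor of another, have pattern $L$, $R$ or $F_3$.

A Tai mapping $X\to Y$ gives a *Tai pair* $(p,q)=(x|X,y|Y)$. The mapping preserves preorder, so the pair determines it, and we regard $p$ and $q$ as having the same set $V$ of marked nodes. The restrictions of the pair are $(p|S,q|S)$ for $S\subseteq V$.

### 2.2. Shin and Kuboyama's Criterion

**Definition 1.** A *mapping class* is a set of Tai pairs, written $p\sim q$ and called *admissible*, such that:

- (A1) $\sim$ is reflexive and symmetric;
- (A2) $p\sim q$ implies $p|S\sim q|S$;
- (A3) $p_i\sim q_i$ for all $i$ implies $\bullet(p_1,\dots,p_k)\sim\bullet(q_1,\dots,q_k)$.

The class is *positive semidefinite* if Eq. (1) is positive semidefinite for every positive semidefinite $\kappa$ with positive values.

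By (A2), condition (A3) also holds for $\circ$.

**Example 1.** The general class contains all Tai pairs. The constrained class requires each triple of pairwise incomparable nodes to have the same pattern on both sides. The less-constrained class, in the form given by Kuboyama (2007), forbids only the restrictions $(L,R)$ and $(R,L)$. All three are mapping classes. Variants that violate (A2), such as top-down mappings, are outside our scope.

The next statement is essentially the theorem of Shin and Kuboyama. We check necessity because only kernels on labels are available here.

**Theorem 1.** *A mapping class is positive semidefinite if and only if $\sim$ is transitive.*

*Proof.* Shin and Kuboyama (2008, Theorem 2) prove that summing a positive semidefinite kernel over a symmetric transitive mapping system gives a positive semidefinite kernel. Apply this to the product kernel on label sequences, taken to be zero for unequal lengths.

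Conversely, let $p\sim q\sim r$ have marked set $V$. On the alphabet $V\cup\{0\}$, put $\kappa(a,b)=1$ if $a=b\in V$, and $0$ otherwise. This is a limit of the kernels $\kappa+\varepsilon$, so $K$ is positive semidefinite. Let $x_{p,S}$ be the tree $p$ with the nodes of $S\subseteq V$ labeled by themselves and all others by $0$. Then $K(x_{p,S},x_{q,S'})=\sum_{U\subseteq S\cap S'}[p|U\sim q|U]$, so

$$\sum_{S,S'\subseteq V}(-1)^{|S|+|S'|}K(x_{p,S},x_{q,S'})=[p\sim q].$$

The same holds for any two of $p,q,r$. Hence the indicator matrix of $\sim$ on them is positive semidefinite. The vector $(1,-1,1)$ gives $-1+2[p\sim r]\ge0$. □

### 2.3. Definitions and Main Theorems

**Definition 2.** A Tai pair $(p,q)$ *preserves* a set $\mathcal R$ of patterns if $p|S\in\mathcal R\Leftrightarrow q|S\in\mathcal R$ for all $S\subseteq V$. It preserves a pattern $r$ if it preserves $\{r\}$.

**Theorem 2.** *For a mapping class, the following conditions are equivalent.*

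1. *The class is positive semidefinite.*
2. *There are finitely many finite sets of patterns such that the admissible pairs are exactly the Tai pairs preserving each set.*

The closure axioms alone imply no such finiteness.

**Proposition 1.** *There are $2^{\aleph_0}$ mapping classes.*

**Definition 3.** A class is *stable* if $p\sim q$ remains true when a leaf is replaced by the same nonempty pattern in both $p$ and $q$.

The classes of Example 1 are stable. An unstable transitive class is obtained by allowing $L$ and $R$ to be exchanged only where they occur as complete subtrees.

**Definition 4.** For $T\subseteq\{L,R\}$, let $\mathcal M(T,d,e)$ consist of the Tai pairs that preserve each member of $T$, the fan $F_{d+1}$, and the claw $C_{e+1}$. An infinite value of $d$ or $e$ imposes no condition.

**Theorem 3.** *The stable positive semidefinite mapping classes are exactly the $\mathcal M(T,d,e)$ with $1\le e\le\infty$ and one of the following:*

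- *$T=\{L,R\}$ and $d=2$;*
- *$T=\{L\}$ or $T=\{R\}$, and $3\le d\le\infty$;*
- *$T=\emptyset$ and $2\le d\le\infty$.*

*These classes are pairwise distinct.*

The general class is $\mathcal M(\emptyset,\infty,\infty)$, and the constrained class is $\mathcal M(\{L,R\},2,\infty)$. The proofs are in Sections 4 and 5.

## 3. Consequences for Tree Edit Distances

### 3.1. The Less-constrained Kernel

It is known that this kernel can be indefinite (Kuboyama et al., 2006; Shin & Kuboyama, 2008). In fact, no choice of costs repairs it.

**Proposition 2.** *If $t=\kappa(a,a)>0$, the less-constrained kernel is not positive semidefinite on the trees whose labels are all $a$.*

*Proof.* Group the nonempty mappings by the closures of their domains and ranges:

$$K(x,y)=1+\sum_{\tau,\sigma}n_\tau(x)\,J(\tau,\sigma)\,n_\sigma(y).$$

Here $n_\tau(x)$ counts the closed sets of shape $\tau$ in $x$. The entry $J(\tau,\sigma)$ sums $t^{|X|}$ over the admissible mappings from $\tau$ to $\sigma$ whose closures are the whole trees. On trees of bounded size, the matrix $(n_\tau(x))$ is unitriangular. The constant term has rank one, so it suffices to find two negative eigenvalues of $J$.

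The mappings counted by $J$ match all leaves in order. Thus $J$ is block diagonal by the number of leaves. Let $z$ be the star with $2m$ leaves, where $m>1+t$. For $1\le i\le m$, obtain $x_i$ by inserting a parent above the leaves $i,\dots,i+m$. With $s=t^{2m}(1+t)$,

$$J(z,z)=J(z,x_i)=s,\qquad J(x_i,x_i)=s(1+t).$$

For $i<j$ we have $J(x_i,x_j)=0$, since the leaves $i,j,j+m$ give $(L,R)$. The Schur complement at $z$ is $s(1-m/(1+t))<0$. Two values of $m$ give two indefinite blocks. □

The kernel can instead be repaired by discarding mappings, and there are exactly two best ways to do so.

**Corollary 1.** *The classes $\mathcal M(\{L\},\infty,\infty)$ and $\mathcal M(\{R\},\infty,\infty)$ lie strictly between the constrained and less-constrained classes. Every positive semidefinite subclass of the less-constrained class, stable or not, lies in one of them.*

*Proof.* The inclusions follow from Example 1, and the pairs $(L,F_3)$ and $(R,F_3)$ show that they are strict. In a transitive class with $L\not\sim R$, at most one of $L,R$ is related to $F_3$. The other is related only to itself, so it is preserved by (A2). □

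### 3.2. The Cost of Evaluation

Let $x,y$ have $n,m$ nodes. Given weights $w(u,v)$ in a commutative semiring, let $Z$ be the sum of $\prod_u w(u,\varphi(u))$ over admissible mappings. The real numbers give the kernel. The $(\min,+)$ semiring gives the distance, up to the cost of deleting $x$ and inserting $y$.

**Theorem 4.** *Fix a class from Theorem 3.*

1. *If $T\ne\emptyset$, then $Z$ is computable in $O(nm)$ operations.*
2. *If $T=\emptyset$ and $d=\infty$, then $Z$ is computable in polynomially many operations. The problem for the general class reduces to it, with the trees at most doubling in size.*
3. *If $T=\emptyset$ and $d<\infty$, then the distance is NP-hard for metric costs, and the kernel is #P-hard under Turing reductions for diagonal positive definite $\kappa$.*

In particular, both classes of Corollary 1 take quadratic time. The proof is in Section 6.

## 4. Proof of Theorem 2

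### 4.1. Key Lemmas

In 4.1 and 4.2, $\sim$ is a transitive mapping class.

A *wall* consists of a symbol $\rho\in\{\bullet,\circ\}$, nonempty patterns $c_1,\dots,c_m$ called *cells*, and two partitions $\mathcal P,\mathcal Q$ of the cell sequence into intervals called *bricks*. A brick of $\mathcal P$ and a brick of $\mathcal Q$ may share at most one cell. The wall stands for the Tai pair $(\rho[\mathcal P],\rho[\mathcal Q])$, where

$$\rho[\mathcal P]=\rho\big(\circ(c_s:s\in I)\ :\ I\in\mathcal P\big).$$

Every nonempty Tai pair $(p,q)$ determines a wall. Its two roots are both marked or both unmarked, which gives $\rho$. The children of the two roots divide the non-root marked nodes into intervals in two ways, and we call these intervals bricks as well. Let $V_1,\dots,V_m$ be the nonempty intersections of a brick of $p$ with a brick of $q$, and put $c_s=p|V_s$.

**Lemma 1.** *If $p|I\sim q|I$ for every brick $I$ of either side, then $p\sim\rho[\mathcal P]$ and $q\sim\rho[\mathcal Q]$.*

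*Proof.* By (A2), $q|V_s\sim c_s$. The sets $V_s$ inside a brick $I$ of $p$ lie below distinct children of the root of $q$. Hence

$$p|I\sim q|I=\circ(q|V_s:V_s\subseteq I)\sim\circ(c_s:V_s\subseteq I).$$

For a brick $I$ of $q$, similarly $q|I\sim p|I=\circ(c_s:V_s\subseteq I)$. Now apply (A3). □

An *obstruction* is an inadmissible Tai pair whose proper restrictions are all admissible. Bricks are proper subsets of $V$. So Lemma 1, (A2) and transitivity show that *the wall of an obstruction is an obstruction of the same size*.

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an infinite nondecreasing subsequence. We use the following standard facts.

- Finite products of wqos are wqos, and a wqo has no infinite strictly decreasing chain of downward closed sets.
- Words over a wqo form a wqo, where $w\le w'$ if a subsequence of $w'$ dominates $w$ letter by letter (Higman, 1952).
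- Ordered trees labeled from a finite set form a wqo under injections preserving labels, lowest common ancestors and left-to-right order (Kruskal, 1960). In particular, patterns form a wqo under $\le$.

Call a nondecreasing sequence of nonempty words *elastic* if for each $i$ there is $j$ with $w_iw_i\le w_j$. Every power of $w_i$ is then dominated by $w_j$ for all large $j$. Subsequences of elastic sequences are elastic. The next lemma is a form of the ideal decomposition for words (Kabil & Pouzet, 1992).

**Lemma 2.** *Every infinite sequence of words over a wqo has a subsequence with factorizations $w_i=w_i^{(1)}\cdots w_i^{(r)}$, where $r\ge0$ is fixed and each sequence $(w_i^{(s)})_i$ is elastic or consists of single letters.*

*Proof.* We use well-founded induction on the downward closure $D$ of the sequence. Pass to a nondecreasing subsequence. If all its words are empty, take $r=0$. Otherwise discard the empty words. If the sequence is now elastic, we are done.

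If not, fix $i$ with $w_iw_i\not\le w_j$ for all $j$. For $j>i$, write $w_j=u_jb_jv_j$, where $b_j$ is a letter and $u_jb_j$ is the shortest prefix dominating $w_i$. Neither $u_j$ nor $v_j$ dominates $w_i$, so both sequences have downward closures strictly inside $D$. Apply induction to $(u_j)$, and then to the corresponding subsequence of $(v_j)$. □

### 4.2. (1) Implies (2)

The class is transitive by Theorem 1. It suffices to bound the sizes of obstructions by some $N$. Indeed, every inadmissible pair restricts to an obstruction, so the equivalence classes of patterns of size at most $N$ then serve as the required sets.

Suppose there is no bound. Then there are walls $W_1,W_2,\dots$ that are obstructions, have the same $\rho$, and strictly increase in size. We will express one of them as a composite of three proper restrictions of a later one.

**Coding walls as words.** A *block* is either a brick with at least two cells, colored $P$ or $Q$ according to its side, or an uncolored single cell lying in no such brick. List the blocks from left to right. Only consecutive blocks can meet. When they do, their colors differ, and the last cell of one is the first cell of the next.

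The *letter* of a block records its color, whether it meets its predecessor and its successor, and its cells. One letter is below another if the color and the two flags agree and the cells embed in Higman's order, first into first and last into last. This is a wqo.

Apply Lemma 2 to the resulting words. Passing to a further subsequence, assume that in each factor the first letters are nondecreasing, and so are the last letters. Fix $W=W_i$ in which every elastic factor has at least two letters, and let $m$ be its number of cells. Choose $W'=W_j$, with $j>i$, such that each elastic factor of $W'$ dominates the $(3m+6)$-th power of the corresponding factor of $W$.

Call a block of $W$ *fixed* if it forms a one-letter factor, and *free* otherwise. For nonempty $\Gamma\subseteq\{P,Q\}$, obtain $W^\Gamma$ by breaking every free block with color in $\Gamma$ into one-cell bricks.

**Claim.** *Each $W^\Gamma$ is a restriction of $W'$.*

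Call an unbroken block *anchored* if it is fixed or meets a fixed block. It is first or last in its factor, and both only if it is fixed. Its *host* is the block in the same position of the corresponding factor of $W'$.

Two unbroken blocks that meet have different colors, so they cannot both be free. Hence both are anchored. Moreover, two anchored blocks meet if and only if their hosts do. In either wall this can happen only at a junction of factors, where the flags agree.

The cells outside anchored blocks split into *pieces*: the remaining unbroken blocks, and the single cells lying in no unbroken block. For each piece, select a free block containing it. As its host, take a block dominating the selected one in the corresponding factor of $W'$. There are at most $m$ pieces. By the choice of $W'$, we can take these hosts in the order of the pieces, at distance at least three from one another and from the ends of their factors.

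Map the cells of each anchored block and each piece into its host, using the embedding of letters. These embeddings respect first and last cells, so together they define an increasing injection $h$ with $c_s\le c'_{h(s)}$. Cells in a common unbroken block go to a common block of the same color.

Conversely, a host contains only images of cells of its own block or piece. A block $B$ that is not a host can contain two images only if both its neighbors are hosts. Being at distance two, these would both be hosts of anchored blocks. But $B$ lies in an elastic factor of length greater than three, so one of its neighbors is interior to that factor. This is impossible.

Thus two cells share a brick on a given side of $W^\Gamma$ exactly when their images do in $W'$. Restrict $W'$ to a copy of $c_s$ in each $c'_{h(s)}$, together with the root if it is marked. The result is $W^\Gamma$, which proves the claim.

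Since $W'$ is a larger obstruction, all three walls $W^\Gamma$ are admissible. Let $\mathcal P^*,\mathcal Q^*$ be the partitions of $W$ after their free bricks are broken. Taking $\Gamma=\{Q\},\{P,Q\},\{P\}$ in turn gives

$$\rho[\mathcal P]\sim\rho[\mathcal Q^*]\sim\rho[\mathcal P^*]\sim\rho[\mathcal Q].$$

By transitivity $W$ is admissible, a contradiction. □

### 4.3. (2) Implies (1)

Preserving a set of patterns is a transitive condition, so Theorem 1 applies. □

### 4.4. Proof of Proposition 1

For $n\ge1$, let $Y_n$ be the wall with $\rho=\circ$ and $2n+6$ one-node cells whose bricks with more than one cell are

$$\mathcal P:\ \{1,2,3\},\ \{4,5\},\dots,\{2n+2,2n+3\},\ \{2n+4,2n+5,2n+6\};$$
$$\mathcal Q:\ \{3,4\},\ \{5,6\},\dots,\{2n+3,2n+4\}.$$

Joining cells that share a brick gives two triangles connected by a path of length $2n+1$. Neither pattern of $Y_n$ is a fan. Hence an occurrence of $Y_n$ as a restriction of $Y_m$, possibly with its sides exchanged, respects bricks and embeds one graph in the other. This forces $n=m$.

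For any set $\Omega$ of positive integers, forbid the restrictions $Y_n$, $n\in\Omega$, in both orientations. Conditions (A1) and (A2) are clear. In (A3), a restriction not contained in one argument has the same bricks on both sides, so it is not forbidden. The resulting class contains $Y_n$ exactly when $n\notin\Omega$. □

## 5. Proof of Theorem 3

### 5.1. The Listed Classes Qualify

Each $\mathcal M(T,d,e)$ is an equivalence relation satisfying (A2). For (A3), consider a set $S$ not contained in one argument. Whether it forms a triple, fan or claw of a given kind depends only on the ancestor relation and on how $S$ is distributed among the arguments and the new root. These agree on the two sides.

For stability, replace a leaf by $r$. A set $S$ inside $r$ has equal patterns on both sides. A set with at most one node in $r$ gives a restriction of the original pair. Any other $S$ has, on both sides, a proper subtree with at least two marked nodes, so it is neither a fan nor a claw. If such an $S$ has three nodes, its two patterns are equal.

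The parameters can be recovered from the class. The members of $T$ are those of $L,R$ related only to themselves. For $k\ge3$, the fan $F_k$ is related to a left or right comb exactly when $k\le d$. For $k\ge2$, we have $C_k\sim\bullet(F_k)$ exactly when $k\le e$.

### 5.2. No Other Class Qualifies

Let $\sim$ be stable and transitive. Call a pattern *isolated* if it is related only to itself. Let $T$ consist of the isolated members of $\{L,R\}$. Let $d\ge2$ and $e\ge1$ be least such that $F_{d+1}$ and $C_{e+1}$ are isolated, with value $\infty$ if there is no such number.

Inspecting the five partitions of $\{L,F_3,R\}$ shows that $(T,d)$ is on the list, and that $T=\emptyset$ implies $L\sim R$. By (A2), isolated patterns are preserved, so $\sim$ is contained in $\mathcal M=\mathcal M(T,d,e)$. By mirror symmetry, assume $T\ne\{L\}$.

By stability and (A3), any relation may be used as a rewriting rule inside a larger pattern, with arbitrary patterns at its leaves. We establish two families of rules.

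**(i) For $3\le k\le d$, the fan $F_k$ is related to the left comb $\circ(\cdots\circ(\circ(\bullet,\bullet),\bullet)\cdots,\bullet)$.** We have $F_k\sim r$ for some $r\ne F_k$. All internal nodes of $r$ are unmarked and have fewer than $k$ children. By induction we may take $r$ binary. If $T=\emptyset$, the rotation $L\sim R$ turns $r$ into the left comb. If $T=\{R\}$, then $r$ has no restriction $R$ because $F_k$ has none, so $r$ is already the left comb.

**(ii) For $2\le k\le e$, we have $C_k\sim\bullet(F_k)$.** We have $C_k\sim\bullet(r_1,\dots,r_j)$ for some $j<k$. Put $r=\circ(r_1,\dots,r_j)$. By induction, or trivially if $j=1$, we get $C_k\sim\bullet(r)$. Removing the root gives $F_k\sim r$, and (A3) completes the step.

Apply (ii) to every marked node with between $2$ and $e$ children, and then (i) to every unmarked node with between $3$ and $d$ children. This produces a *normal form* $\hat p\sim p$. Its marked nodes have at most one or more than $e$ children. Its unmarked nodes have two or more than $d$ children.

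**Lemma 3.** *Let $(p,q)\in\mathcal M$ be a nonempty pair of normal forms. Either its two sides have the same bricks, or $T=\emptyset$ and its wall is $(L,R)$ or $(R,L)$ with cells substituted for the leaves.*

*Proof.* Put $k=e+1$ if the roots are marked, and $k=d+1$ otherwise. Suppose that one side, say $p$, has at least $k$ bricks. Call a $k$-set *spread* if its nodes lie in distinct bricks. We show that sets spread in $p$ are spread in $q$.

For marked roots, this is preservation of $C_k$. For unmarked roots, each set spread in $p$ is a fan in $q$. Any two such sets are connected by exchanging one node at a time. An exchange retains at least two nodes, since $k\ge3$, and so it retains the apex of the fan in $q$. The common apex lies above every marked node, and is therefore the root.

Any two nodes in distinct bricks of $p$ extend to a spread set, so they lie in distinct bricks of $q$. In particular $q$ has at least $k$ bricks, and by symmetry the bricks agree.

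Now suppose that both sides have fewer than $k$ bricks. Marked roots then have at most one child, so the bricks agree. Unmarked roots have two children. If their bricks differ, there are three cells and the wall has the stated form. One node from each cell gives $(L,R)$ or $(R,L)$, so $T=\emptyset$. □

We prove that every $(p,q)\in\mathcal M$ is admissible, by induction on size. We may replace $p,q$ by their normal forms. By induction, the restriction to each brick is admissible. If the bricks agree, (A3) gives $p\sim q$. Otherwise the wall is admissible by Lemma 3 and stability, and Lemma 1 gives $p\sim q$. □

For $T\ne\emptyset$, repeated use of Lemma 3 also gives

$$p\sim q\iff\hat p=\hat q.\tag{2}$$

## 6. Proof of Theorem 4

### 6.1. The Quadratic Case

By symmetry, assume $R\in T$. We generate the normal forms of all $x|X$ by a grammar of linear size. Lists of children are curried, as in Carme et al. (2004).

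Encode normal forms injectively as terms. Use $\bullet_0$ and $\bullet_1$ for marked nodes with zero and one child, and $\circ$ for binary unmarked nodes. For the other nodes, apply a unary symbol $\bullet_*$ or $\circ_*$ to the list of children, nested to the left with a binary symbol $*$.

Let $b$ be one more than the largest finite number among $1,d,e$. For a node $u$ with children $u_1,\dots,u_r$, and for $g\in\{\circ,*\}$, $1\le i\le r$, $1\le k\le b$, take the rules

$$B^g_{u,i,1}\to A_{u_i},\qquad B^g_{u,i,k}\to B^g_{u,i-1,k},\qquad B^g_{u,i,\min(k+1,b)}\to g(B^g_{u,i-1,k},A_{u_i}),$$

$$U_{u,k}\to B^\circ_{u,r,k}\ \ (k\le d),\qquad U_{u,k}\to\circ_*(B^*_{u,r,k})\ \ (k>d),$$

$$A_u\to\bullet_0,\quad A_u\to U_{u,k},\quad A_u\to\bullet_1(U_{u,k})\ (k\le e),\quad A_u\to\bullet_*(B^*_{u,r,k})\ (k>e).$$

The symbols $B^g_{u,0,k}$ derive nothing. The index $k$ counts occupied child subtrees, capped at $b$, and a rule containing a bullet puts $u$ into $X$. By induction, derivations from $A_u$ correspond bijectively to nonempty sets $X$ in the subtree at $u$, and yield the normal form of $x|X$. The grammar is acyclic and has $O(n)$ rules. Build the same grammar for $y$.

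For nonterminals $A,A'$ of the two grammars, let $z(A,A')$ be the total weight of pairs of derivations yielding equal terms. Let $z'$ be the same sum restricted to derivations from $A$ whose first rule produces a symbol. Then

$$z(A,A')=z'(A,A')+\sum_{A\to B}z(B,A'),$$

$$z'(A,A')=\sum_{A'\to B'}z'(A,B')+\sum_{\substack{A\to f(B_1,\dots)\\ A'\to f(B'_1,\dots)}}\omega\prod_i z(B_i,B'_i).$$

Here $\omega=w(u,v)$ for bullet rules at $u$ and $v$, and $\omega=1$ otherwise. The recurrences take $O(nm)$ operations. By Eq. (2), $Z$ is one plus the value at the roots. □

### 6.2. The Polynomial Case

By the argument of Lemma 3, a mapping preserves $C_{e+1}$ exactly when the following holds at every matched pair $(u,v)$: the children of $u$ and of $v$ divide the matched descendants identically, or each into at most $e$ parts.

Let $t(u,v)$ be the total weight of admissible mappings between the subtrees at $u,v$ that match $u$ with $v$. Grouping by the topmost matched proper descendants gives

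$$t(u,v)=w(u,v)\sum\prod_i t(u_i,v_i),$$

where the sum is over left-to-right sequences $(u_i,v_i)$ satisfying the condition above. The condition can be checked with bounded memory, by recording whether consecutive terms lie below the same child of $u$ and of $v$. So the sum is a path sum in an acyclic graph with $O(nm)$ vertices. The value $Z$ is the analogous sum over the whole trees, without the condition. In total $O(n^3m^3)$ operations suffice.

For the reduction, insert a binary tree of dummy nodes between each branching node and its children, so that each original node has at most one child. Give weight zero to pairs involving a dummy. No set of original nodes forms a claw $C_k$ with $k\ge2$, so all Tai mappings between original nodes are admissible. □

### 6.3. The Hard Case

Let $G$ be a planar graph of maximum degree four without isolated vertices. Computing its independence number $\alpha(G)$ is NP-hard (Garey & Johnson, 1977), and counting its independent sets is #P-hard (Vadhan, 2001). In polynomial time, $G$ can be drawn without crossings, with its vertices on a line and each edge above or below the line (Bekos et al., 2016). Assigning one half-plane to each input is an idea of Lin et al. (2002), who used it for arc-annotated sequences.

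**The drawing.** Modify the drawing locally so that every edge reaches both endpoints from below and crosses the line four times. Lower edges make an S-bend just to the right of each endpoint, crossing twice per end. Upper edges pass around the left of each endpoint, crossing once per end, and one of these crossings is replaced by a zigzag with three.

Let the edges at $v$ end at distinct *ports* immediately to the left of $v$, each regarded as adjacent to $v$. The vertices, ports and crossings, together called *points*, form the graph $H$ obtained by subdividing every edge of $G$ six times. Let $h$ be the number of points.

Each arc with ends $a<b$ gives a *constraint* $(\{a\},\{b\})$ on its side of the line. Each vertex $v$ gives the upper constraint $(\text{ports of }v,\{v\})$. On each side the constraints use disjoint sets of points, and their spans are nested or disjoint. Every edge of $H$ joins $A$ to $B$ in exactly one constraint $(A,B)$.

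**The trees.** In every gap between consecutive points, except between two ports of one vertex, insert $d-1$ *groups* of $h+1$ fillers each. The points and fillers, in order, are the leaves of both $x$ and $y$.

Every constraint $(A,B)$ has a filled gap immediately inside one of its two ends. Divide its span into $d+1$ intervals: $A$, $B$, the $d-2$ groups nearest that end, and the remainder. The remainder contains a whole group and all constraints nested within $(A,B)$ on that side.

Build $x$ so that each upper constraint is a node whose children cover these $d+1$ intervals, with all other internal nodes binary. Build $y$ likewise from the lower constraints. Label each leaf by itself, the internal nodes of $x$ by one new label, and those of $y$ by another.

A label-preserving mapping is now a set $S$ of leaves. It is admissible exactly when it preserves $F_{d+1}$. In either tree, such a fan takes one leaf from each child of a constraint node, so its first and last leaves form an edge of $H$ belonging to that side. Two conclusions follow.

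- If the points of $S$ are independent in $H$, there are no such fans, and $S$ is admissible.
- If $S$ meets every group and contains an edge of $H$, that edge extends to a fan in one tree which is not a fan in the other. So $S$ is inadmissible.

**The distance.** Let $\nu$ be the number of fillers. A set missing a whole group has fewer than $\nu$ elements. Thus the largest admissible $S$ has size $\nu+\alpha(H)$. Subdividing an edge twice raises the independence number by one, so $\alpha(H)=\alpha(G)+3|E(G)|$. Give cost $1$ to insertions and deletions and cost $2$ to changes of label. By (A2), the distance is $|x|+|y|-2\max|S|$, which determines $\alpha(G)$.

**The kernel.** Take $\kappa$ diagonal, with value $\zeta$ on fillers, $\xi$ on ports and crossings, and $1$ elsewhere. Interpolation at positive integers recovers $K(x,y)$ as a polynomial in $\zeta,\xi$. Its coefficient of $\zeta^\nu$ is $\sum_I\xi^{|I\setminus V(G)|}$, summed over the independent sets $I$ of $H$.

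Summing over the six subdivision points of an edge gives the transfer matrix $N(DN)^6$, where

$$N=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&\xi\end{pmatrix}.$$

At $\xi=-1$, the matrix $DN$ has trace and determinant $1$, so its sixth power is the identity. Each subdivided edge then contributes exactly $N$, and the coefficient equals the number of independent sets of $G$. □
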